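# A short proof of the order conditions for Lie-Trotter splittings of Langevin dynamics with Lipschitz forces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdulle, Vilmart and Zygalakis showed that the modified equation of the deterministic substep governs the accuracy with which a Lie-Trotter splitting samples the Gibbs measure of Langevin dynamics. We give a short, self-contained proof of their theorem, for every order and including the leading error term. The setting is theirs: the force is smooth and dissipative with bounded derivatives, the scheme is ergodic, and the deterministic integrator is consistent and has a modified equation. The last two properties are understood with explicit growth bounds on the remainders. The proof is an induction on one identity for the bias. The regularity of the Poisson equation behind this identity is derived from a Lyapunov function and a single change of measure.

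**Key words.** Langevin dynamics, splitting method, invariant measure, modified differential equations, Poisson equation, Girsanov theorem.

**AMS subject classifications.** 65C30, 60H35, 37M25.

## 1 Introduction

Averages computed along a discretized ergodic diffusion carry a bias, which can be much smaller than the finite time error of the scheme suggests. We study this bias for the Langevin equation

$$dq=p\,dt,\qquad dp=-(\nabla V(q)+\gamma p)\,dt+\sigma\,dW,\qquad \sigma=\sqrt{2\gamma/\beta},\tag{1}$$

where $x=(p,q)\in\mathbb R^{2d}$, $\gamma,\beta>0$, and $W$ is a standard Wiener process in $\mathbb R^d$. As in [2], we assume throughout that $V$ is smooth, that each of its derivatives of order at least two is bounded, and that

$$q\cdot\nabla V(q)\ge C_1|q|^2-C_2\tag{2}$$

with $C_1,C_2>0$. Then $V$ grows quadratically. The Gibbs measure $\mu$, with density $\rho_\infty\propto e^{-\beta H}$ and $H=\frac12|p|^2+V(q)$, has Gaussian tails and is invariant for (1).

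Let $\Phi_h$ be an integrator for the Hamiltonian vector field $f_0(p,q)=(-\nabla V(q),p)$. The Lie-Trotter splitting alternates it with the exact Ornstein-Uhlenbeck step:

$$X_{n+1}=\Phi_h\Big(e^{-\gamma h}p_n+\sqrt{\beta^{-1}(1-e^{-2\gamma h})}\,\xi_n,\ q_n\Big).\tag{3}$$

Here $X_n=(p_n,q_n)$ and the $\xi_n$ are independent standard Gaussian vectors. Following [2], the scheme is called ergodic if it has a unique invariant law $\mu^h$, all moments of $\mu^h$ are finite, and time averages converge to $\mu^h$-averages. Writing $\nu(\phi)=\int\phi\,d\nu$, the bias is then

$$e(\phi,h)=\lim_{N\to\infty}\frac1N\sum_{n=1}^N\phi(X_n)-\mu(\phi)=\mu^h(\phi)-\mu(\phi).\tag{4}$$

Our purpose is to simplify the proof of the main theorem of Abdulle, Vilmart and Zygalakis [2, Theorem 3.1]. It concerns an ergodic scheme (3) in which $\Phi_h$ is consistent and has the modified vector field $f_0+hf_1+h^2f_2+\cdots$, in the sense specified in Section 2.1. It states that $e(\phi,h)=\mathcal O(h^r)$ if $\operatorname{div}(f_j\rho_\infty)=0$ for $j<r$, and it identifies the coefficient of $h^r$.

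The proof in [2] computes the operators in the weak Taylor expansion of (3), applies their adjoints to $\rho_\infty$, and invokes the general criterion of [1]. Criteria of this kind can be derived by weak backward error analysis [5, 9, 4]. A more direct route is the Poisson equation, used by Mattingly, Stuart and Tretyakov [12] on the torus and by Leimkuhler, Matthews and Stoltz [10] for Langevin splittings with periodic positions. For (1), both routes depend on the exponential decay of all derivatives of the solution of the Kolmogorov equation, established by Talay [13] and Kopec [9]. This decay is the hardest step, and we prove it here. Only textbook stochastic calculus is taken for granted.

Several ideas are borrowed. We test stationarity against a Poisson solution as in [12], and iterate the resulting error identity in the spirit of [14, 1]. That only $\Phi_h$ perturbs the Gibbs measure was exploited by Bou-Rabee and Owhadi [3]. The Lyapunov function is that of Mattingly, Stuart and Higham [11], the change of measure is due to Guillin and Wang [6], and the contraction argument is a variant of Hairer and Mattingly's proof of Harris' theorem [8]. Ye and Zhang [15] recently combined the derivative formula of [6] with a Wasserstein contraction. They obtain decay of second and certain third derivatives, for large friction and potentials that are strongly convex outside a ball.

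Section 2 states the hypotheses on $\Phi_h$, bounds the moments and solves the Poisson equation. Section 3 proves the theorem and compares the argument with earlier ones.

## 2 Preliminaries

Let $\langle x\rangle=1+|x|$, and let $\mathcal C_P^\infty$ be the space of smooth functions that have polynomial growth together with all their derivatives. We write $\mathcal O_P(h^k)$ for a function bounded by $Ch^k\langle x\rangle^n$ for small $h$, with $C,n$ independent of $x$ and $h$. Nothing is required of its derivatives.

Let $X^x_t$ solve (1) with $X_0^x=x$, and set $P_tg(x)=\mathbb E\,g(X_t^x)$. The generator is

$$\mathcal L=F_0+\mathcal L_S,\qquad F_0=f_0\cdot\nabla,\qquad \mathcal L_S=-\gamma p\cdot\nabla_p+\beta^{-1}\gamma\Delta_p .$$

We recall the usual finite time facts. On bounded time intervals, Gronwall's lemma gives $\mathbb E\langle X_t^x\rangle^n\le C\langle x\rangle^n$ and, since the noise is additive, deterministic bounds on all $x$-derivatives of $X_t^x$. Hence $P_tg\in\mathcal C_P^\infty$ for $g\in\mathcal C_P^\infty$, with bounds locally uniform in $t\ge0$. Itô's formula and the semigroup property give

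$$\partial_tP_tg=P_t\mathcal Lg=\mathcal LP_tg.\tag{5}$$

The same holds for the Ornstein-Uhlenbeck semigroup $S_t$ generated by $\mathcal L_S$, so Taylor's formula reads

$$S_hg=\sum_{k=0}^n\frac{h^k}{k!}\mathcal L_S^kg+\int_0^h\frac{(h-t)^n}{n!}S_t\mathcal L_S^{n+1}g\,dt.\tag{6}$$

The transition operator of (3) is $Q_hg=S_h(g\circ\Phi_h)$.

### 2.1 Consistency and the modified equation

We call $\Phi_h$ *consistent* if

$$|\Phi_h(x)-x-hf_0(x)|\le o(h)\,\langle x\rangle,\tag{7}$$

where $o(h)$ does not depend on $x$. We say that it has *modified vector fields* $f_1,\dots,f_r$, with components in $\mathcal C_P^\infty$, if for every $g\in\mathcal C_P^\infty$

$$g\circ\Phi_h=\sum_{k=0}^{r+1}\frac{h^k}{k!}D_h^kg+\mathcal O_P(h^{r+2}),\qquad D_h=\sum_{j=0}^rh^jF_j,\quad F_j=f_j\cdot\nabla.\tag{8}$$

This is the Lie series form of backward error analysis [7], which is the form used in [2, (14) and Remark 2.3]. Under our assumptions on $V$, both properties hold for Runge-Kutta and partitioned Runge-Kutta methods of order at least one.

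The statement in [2] leaves the dependence of the remainders on $x$ implicit. Remark 3.3 shows that some uniformity such as (7) is indispensable. We use (7) only to bound the moments of $\mu^h$.

### 2.2 Moment bounds

Define

$$\Gamma=1+V(q)-\min V+\tfrac14|p|^2+\tfrac14|p+\gamma q|^2 .$$

Then $\Gamma\ge1$, and $\Gamma$ lies between two positive multiples of $\langle x\rangle^2$.

**Lemma 2.1.** *Let $U=\Gamma^m$ with an integer $m\ge1$. There are $a,B>0$ such that*

$$P_tU\le e^{-at}U+B,\qquad t\ge0.\tag{9}$$

*If (7) holds and (3) is ergodic for small $h$, then*

$$\limsup_{h\to0}\mu^h(\langle x\rangle^n)<\infty\qquad\text{for every }n.\tag{10}$$

*Proof.* A direct calculation gives

$$\mathcal L\Gamma=-\tfrac\gamma2\big(|p|^2+q\cdot\nabla V\big)+\gamma d/\beta .$$

By (2) and $|\nabla_p\Gamma|^2\le C\Gamma$, there are $a,B>0$ with

$$\mathcal LU\le-2a\Gamma^m+C\Gamma^{m-1}\le-a(U-B).$$

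Together with (5), this proves (9).

Since $|\nabla^kU|\le C\langle x\rangle^{2m-k}$ for $k=1,2$, Taylor's formula and (7) give $U\circ\Phi_h=U+hF_0U+o(h)U$, uniformly in $x$. Both $U$ and $F_0U$ are polynomials in $p,q,\nabla V,V$ of degree at most $2m$, if $V$ is given degree two. The operator $\mathcal L_S$ acts only on $p$ and does not raise this degree. Thus $|\mathcal L_S^2U|+|\mathcal L_SF_0U|\le CU$. Using (6) and $S_tU\le CU$ for $t\le1$, we obtain, for small $h$,

$$Q_hU=U+h\mathcal LU+o(h)U\le U-ha\big(\tfrac12U-B\big).$$

Integrating against $\mu^h$ and using $\mu^h(Q_hU)=\mu^h(U)<\infty$ yields $\mu^h(U)\le2B$. □

### 2.3 The Poisson equation

The next lemma moves the dependence on the initial point into an explicit weight. This gives both smoothing to all orders and the overlap needed for mixing.

**Lemma 2.2.** *There are positive random variables $M_x(y)$, for $x,y\in\mathbb R^{2d}$, such that for all $g\in\mathcal C_P^\infty$ and $k\ge0$,*

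$$P_1g(x+y)=\mathbb E\big[M_x(y)\,g(X_1^x)\big],\tag{11}$$

$$\mathbb E\min(M_x(y),1)\ge e^{-C(|y|+|y|^2)},\tag{12}$$

$$|\nabla^kP_1g(x)|\le C_k\big(P_1(g^2)(x)\big)^{1/2}.\tag{13}$$

*The constants do not depend on $x,y,g$.*

*Proof.* Write $X_t^x=(p_t,q_t)$ and $y=(y_p,y_q)$. The cubic

$$\eta_t=(1-t)^2\big((1+2t)y_q+ty_p\big)$$

satisfies $(\dot\eta_0,\eta_0)=y$ and $(\dot\eta_1,\eta_1)=0$. So the process $X_t^x+(\dot\eta_t,\eta_t)$ starts at $x+y$ and equals $X_1^x$ at time $1$. It solves (1) with $dW$ replaced by $dW+\theta_t\,dt$, where

$$\sigma\theta_t=\ddot\eta_t+\gamma\dot\eta_t+\nabla V(q_t+\eta_t)-\nabla V(q_t).$$

Since $\eta$ is linear in $y$, we have $|\theta_t|\le C|y|$ on $[0,1]$, and each $y$-derivative of $\theta_t$ of positive order is bounded. These bounds are deterministic and independent of $x$. Girsanov's theorem and uniqueness in law give (11) with

$$M_x(y)=e^{N(y)},\qquad N(y)=-\int_0^1\theta_t\cdot dW_t-\frac12\int_0^1|\theta_t|^2dt .$$

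By Jensen's inequality, $\mathbb E\min(e^N,1)\ge e^{-\mathbb E|N|}$. The Itô isometry then gives (12).

Let $1\le s<\infty$. By Taylor's formula for $\theta$ and the Burkholder-Davis-Gundy inequality, $y\mapsto N(y)$ is smooth with values in $L^s(\Omega)$. Its derivatives are bounded on $|y|\le1$, uniformly in $x$. The bound on $\theta$ also gives $\mathbb E\,e^{sN}\le e^{Cs^2|y|^2}$. These facts hold for every $s$, so Hölder's inequality and

$$|e^v-e^w-e^w(v-w)|\le(v-w)^2(e^v+e^w)$$

justify the chain and product rules for $e^N$ in every $L^s(\Omega)$. Each derivative of $e^N$ is $e^N$ times a polynomial in the derivatives of $N$, and hence $\|\nabla_y^kM_x(0)\|_{L^2}\le C_k$. Differentiating (11) at $y=0$ and applying the Cauchy-Schwarz inequality gives (13). □

**Proposition 2.3.** *For $\phi\in\mathcal C_P^\infty$, the function $\psi=\int_0^\infty(P_t\phi-\mu(\phi))\,dt$ belongs to $\mathcal C_P^\infty$ and satisfies $\mathcal L\psi=\mu(\phi)-\phi$.*

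*Proof.* Choose $U=\Gamma^m$ with $|\phi|\le CU$. Take $a,B$ from (9) and set $\kappa=e^{-a}$. For two points $x,z$, abbreviate

$$M=M_x(z-x),\qquad \alpha=\mathbb E\min(M,1),\qquad w=U(x)+U(z)\ge2 .$$

The pairs $(x,z)$ with $\frac12(1-\kappa)w<2B$ form a bounded set, on which $\alpha$ is bounded away from zero by (12). We can therefore fix $K>0$ such that

$$2K\alpha+\tfrac12(1-\kappa)w\ge2B\qquad\text{for all }x,z.$$

We show that $P_1$ contracts the seminorm

$$[g]=\sup_{x,z}\frac{|g(z)-g(x)|}{2K+U(x)+U(z)} .$$

Let $g\in\mathcal C_P^\infty$ with $[g]\le1$. After subtracting the finite constant $\sup(g-K-U)$ from $g$, we have $|g|\le K+U$. Since $\mathbb EM=1$, we have $\mathbb E|M-1|=2(1-\alpha)$. By (11) and (9),

$$\begin{aligned}|P_1g(z)-P_1g(x)|&\le K\,\mathbb E|M-1|+\mathbb E\big[(M+1)U(X_1^x)\big]\\&\le2K(1-\alpha)+\kappa w+2B\\&\le 2K+w-\tfrac12(1-\kappa)w\\&\le(1-\delta)(2K+w),\end{aligned}$$

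where $\delta=(1-\kappa)/(2K+2)$ and the last step uses $w\ge2$.

By (9), $[P_t\phi]$ is bounded for $t\le1$, so $[P_t\phi]\le Ce^{-\lambda t}$ for all $t\geq 0$ and some $\lambda>0$. Integrating in $z$ against the invariant measure $\mu$ shows that $v_t=P_t\phi-\mu(\phi)$ satisfies

$$|v_t|\le Ce^{-\lambda t}U.\tag{14}$$

For $t\ge1$ we have $v_t=P_1v_{t-1}$. Hence (13), (14) and (9) for $U^2$ give

$$|\nabla^kv_t|\le C_ke^{-\lambda t}U\qquad\text{for every }k.$$

For $t\le1$, the finite time polynomial bounds apply. Thus $\psi\in\mathcal C_P^\infty$, and by (5), $\mathcal L\psi=\int_0^\infty\partial_tv_t\,dt=-v_0$. □

## 3 Accuracy of the splitting for the invariant measure

### 3.1 Order conditions and the leading error term

**Theorem 3.1** ([2, Theorem 3.1]). *Let $V$ be as in Section 1 and let $r\ge1$. Suppose that $\Phi_h$ satisfies (8) and that (3) is ergodic for small $h$. Assume either the consistency condition (7) or, directly, the moment bound (10). If*

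$$\operatorname{div}(f_j\rho_\infty)=0,\qquad j=1,\dots,r-1,\tag{15}$$

*then for every $\phi\in\mathcal C_P^\infty$, as $h\to0$,*

$$e(\phi,h)=-h^r\int_0^\infty\!\!\int_{\mathbb R^{2d}}u(x,t)\operatorname{div}(f_r\rho_\infty)(x)\,dx\,dt+\mathcal O(h^{r+1}),\tag{16}$$

*where $u(\cdot,t)=P_t\phi$ solves $\partial_tu=\mathcal Lu$, $u(\cdot,0)=\phi$.*

*Proof.* By Lemma 2.1, (10) holds in either case. So a term $\mathcal O_P(h^k)$ integrates to $\mathcal O(h^k)$ against both $\mu$ and $\mu^h$.

Let $\psi$ be given by Proposition 2.3. Inserting (8) into $Q_h\psi=S_h(\psi\circ\Phi_h)$ and applying (6) to each coefficient gives

$$Q_h\psi-\psi=h\mathcal L\psi+\sum_{j=1}^rh^{j+1}g_j+\mathcal O_P(h^{r+2}),\tag{17}$$

with functions $g_j\in\mathcal C_P^\infty$ independent of $h$. We shall not need to know them.

The left side of (17) has mean zero under $\mu^h$. To find its mean under $\mu$, note that integration by parts gives

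$$\mu(F_jg)=-\int g\operatorname{div}(f_j\rho_\infty)\,dx,\qquad g\in\mathcal C_P^\infty .$$

By (15) and $\operatorname{div}(f_0\rho_\infty)=0$, it follows that $\mu(D_hg)=h^r\mu(F_rg)$. For $k\ge1$, the function $h^kD_h^k\psi$ therefore has mean $h^{r+k}\mu(F_rD_h^{k-1}\psi)=\mathcal O(h^{r+k})$. Since $S_h$ preserves $\mu$, (8) gives

$$\mu(Q_h\psi-\psi)=\mu(\psi\circ\Phi_h-\psi)=h^{r+1}\mu(F_r\psi)+\mathcal O(h^{r+2}).$$

Now integrate (17) against $\mu^h-\mu$, use $\mathcal L\psi=\mu(\phi)-\phi$, and divide by $h$:

$$e(\phi,h)=h^r\mu(F_r\psi)+\sum_{j=1}^rh^j\,e(g_j,h)+\mathcal O(h^{r+1}).\tag{18}$$

By (10), the bias of every test function is $\mathcal O(1)$. If the bias of every test function is $\mathcal O(h^k)$ for some $k<r$, then (18) improves this to $\mathcal O(h^{k+1})$. By induction, every bias is $\mathcal O(h^r)$. The sum in (18) is then $\mathcal O(h^{r+1})$, so

$$e(\phi,h)=h^r\mu(F_r\psi)+\mathcal O(h^{r+1}).\tag{19}$$

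Finally, insert $\psi=\int_0^\infty(u-\mu(\phi))\,dt$ into $\mu(F_r\psi)=-\int\psi\operatorname{div}(f_r\rho_\infty)\,dx$. The integrals may be exchanged by (14). The constant $\mu(\phi)$ drops out because $\int\operatorname{div}(f_r\rho_\infty)\,dx=0$. This gives (16). □

The proof of (19) applies to any $\psi\in\mathcal C_P^\infty$ with $\mathcal L\psi=\mu(\phi)-\phi$. This yields [2, Corollary 3.3] together with its converse.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1 other than (15), one has $e(\phi,h)=\mathcal O(h^r)$ for all $\phi\in\mathcal C_P^\infty$ if and only if*

$$\operatorname{div}f_j=\beta f_j\cdot\nabla H,\qquad j=1,\dots,r-1.$$

*Proof.* The condition is equivalent to (15), so it is sufficient. Suppose that it first fails at an index $j<r$. Choose a smooth, compactly supported $\psi$ with $\mu(F_j\psi)\ne0$, and put $\phi=-\mathcal L\psi$. Then $\mu(\phi)=0$, and (19) with $j$ in place of $r$ shows that $e(\phi,h)$ has exact order $h^j$. □

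**Relation with the proofs in [1, 2] and [10].** Three parts of the earlier arguments are removed.

1. The operators of the weak Taylor expansion and their adjoints are never computed. The order conditions enter only through $\mu(D_hg)=h^r\mu(F_rg)$.
2. No general order criterion is invoked, and no modified generator, corrected invariant density or approximate inverse of $I-Q_h$ is constructed. The induction on (18) does their work.
3. The derivative estimates of [13, 9] are replaced by Lemma 2.2 and Proposition 2.3. Formula (11) treats all derivatives at once and also provides the overlap of the transition laws. Weighted Sobolev estimates, hypoellipticity and a separate irreducibility argument are not needed.

### 3.2 The role of the hypotheses

The Lipschitz condition on $\Phi_h$ imposed in [2] was not used. Ergodicity served only to provide an invariant law with finite moments and to identify the time average in (4). On the other hand, the Lipschitz condition and consistency on bounded sets cannot replace (7) or (10).

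**Remark 3.3.** Let $d=1$ and $V=q^2/2$. Take a smooth cutoff $\chi$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Set $z_h=(0,3/h)$ and

$$\Phi_h(x)=\chi(hx)\big(x+hf_0(x)\big)+\big(1-\chi(hx)\big)z_h .$$

For $h\le1$, these maps are uniformly Lipschitz and agree with the explicit Euler method on $|x|\le1/h$. They satisfy (8), because $\mathbf 1_{|x|>1/h}\le(h|x|)^{r+2}$.

For fixed $h$, the Ornstein-Uhlenbeck step produces $|p|\ge2/h$ with a probability bounded below uniformly in the state. When this happens, the chain moves to $z_h$ and stays there. The scheme is thus ergodic with $\mu^h=\delta_{z_h}$, but $e(q^2,h)=9h^{-2}-\beta^{-1}$. The hypotheses of [2] must therefore be read with some uniformity, either in the consistency of $\Phi_h$ or in the moments of $\mu^h$. Theorem 3.1 covers both readings.

## 4 Conclusion

For smooth dissipative forces with bounded derivatives, and ergodic splittings satisfying (7) and (8), the order conditions and the leading error term of [2] follow from the single identity (18). Its two analytic inputs are uniform moment bounds and a smooth solution of the Poisson equation. One Lyapunov function and one application of Girsanov's theorem supply both, for every positive friction and without convexity of the potential.

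## References

[1] A. Abdulle, G. Vilmart, and K. C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.*, 52(4):1600–1622, 2014.

[2] A. Abdulle, G. Vilmart, and K. C. Zygalakis. Long time accuracy of Lie-Trotter splitting methods for Langevin dynamics. *SIAM J. Numer. Anal.*, 53(1):1–16, 2015.

[3] N. Bou-Rabee and H. Owhadi. Long-run accuracy of variational integrators in the stochastic context. *SIAM J. Numer. Anal.*, 48(1):278–297, 2010.

[4] A. Busnot Laurent and S. Macé. Post-processed frozen-flow methods for the long time sampling of ergodic dynamics on Riemannian manifolds. arXiv:2606.06150, 2026.

[5] A. Debussche and E. Faou. Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.*, 50(3):1735–1752, 2012.

[6] A. Guillin and F.-Y. Wang. Degenerate Fokker-Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations*, 253(1):20–40, 2012.

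[7] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration.* Springer, Berlin, second edition, 2006.

[8] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, Basel, 2011.

[9] M. Kopec. Weak backward error analysis for Langevin process. *BIT*, 55(4):1057–1103, 2015.

[10] B. Leimkuhler, C. Matthews, and G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.*, 36(1):13–79, 2016.

[11] J. C. Mattingly, A. M. Stuart, and D. J. Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.*, 101(2):185–232, 2002.

[12] J. C. Mattingly, A. M. Stuart, and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.*, 48(2):552–577, 2010.

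[13] D. Talay. Stochastic Hamiltonian systems: exponential convergence to the invariant measure, and discretization by the implicit Euler scheme. *Markov Process. Related Fields*, 8(2):163–198, 2002.

[14] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.*, 8(4):483–509, 1990.

[15] X. Ye and Z. Zhang. Semigroup Hessian estimates for underdamped Langevin dynamics. arXiv:2611.26930, 2026.
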